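# Exact Capacity of a Branched Neuron for Sparse Discrimination of Noisy Gaussian Stimuli

Claude

*Autonomous unpublished manuscript*

> We determine how far dendritic nonlinearities can raise the capacity of a neuron that must respond to $q$ selected stimuli and reject all others. Stimuli are standard Gaussian vectors, every presentation carries Gaussian noise of fixed variance $\sigma^2$, and $q\sim N^\beta$ with $0<\beta<1$, where $N$ is the number of synapses. The synapses are divided in advance among $o(N)$ branches, whose activations may be combined by any rule with $o(N)$ adjustable bits. We find the exact trade-off between the exponents of the false-positive and false-negative capacities over all such neurons and all learning rules. A one-pass competitive Hebbian rule reaches this limit and strictly outperforms the perceptron. The largest number of stimuli that can be rejected is $(1+\sigma^{-2})^{N/2q}$, to leading order in the exponent, so each synapse contributes the Shannon capacity of its input line.

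A highly selective neuron must recognize a few stimuli, despite noise, while ignoring a vast number that it has never encountered. Itskov and Abbott showed that a perceptron with $N$ synapses does this well: after learning $q\ll N$ stimuli, it can go without error for a number of trials exponential in $N/q$ [1]. Many neurons, however, sum their inputs within separate dendritic branches and combine the results nonlinearly [2]. Here we ask how much better the same $N$ synapses can perform in this way. We give a construction that improves the exponents of Ref. [1] and a lower bound on the error probabilities that matches it.

In our model, the $N$ inputs are divided among $K$ branches before any stimulus is seen. Branch $k$ has a unit weight vector $w_k$, receives the part $u_k$ of the input $u$, and has activation $z_k=w_k\cdot u_k$. The neuron fires when $z(u)=(z_1,\ldots,z_K)$ lies in a Borel set $R\subset\mathbb R^K$, called the *readout*. A learning rule is any measurable, possibly random, map from the selected stimuli to $w=(w_1,\ldots,w_K)$ and $R$.

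We require that $K=o(N)$ and that $R$ come from a list of $e^{o(N)}$ sets fixed in advance. The second condition keeps the memory in the synapses. It allows arbitrary branch nonlinearities, any number of further layers, and $o(N)$ bits of adjustable gains, thresholds, and couplings. The perceptron is the case $K=1$, since rounding its threshold does not change its exponents.

Such treelike networks have mostly been studied for the classic task of realizing a dichotomy of known patterns, by counting arguments [3] or replica calculations [4–7]. These results do not give the exponentially small probability of responding to an unseen stimulus. Wu and Mel studied recognition memory in a model that confines plasticity to strongly driven branches [8], an idea that we also use. The closest rigorous bound that we know is due to Montanari and Zhou [9], who constrain learned projections of Gaussian data by combining relative entropy with transport distance. It treats a fixed number of projections and contains an unspecified constant. We need the exact constant, and a number of projections that may grow almost as fast as $N$.

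Both the selected stimuli $\xi^1,\ldots,\xi^q$ and the nonselected stimuli are independent standard Gaussian vectors in $\mathbb R^N$, with $q\sim N^\beta$ and $0<\beta<1$. After learning, each presentation adds independent Gaussian noise of fixed variance $\sigma^2>0$ to every component. In Ref. [1], only selected stimuli receive noise. That convention is unsuitable for a nonlinear neuron, which could simply detect the noise: the test $|z|^2\ge K(1+\sigma^2/2)$ would make errors exponentially rare in $K$ without any learning. We therefore add noise to both kinds of stimuli.

Let $\nu=N/(2q)$. We present $r=\lceil e^{A\nu}\rceil$ nonselected stimuli, and we present each selected stimulus $s=\lceil e^{B\nu}\rceil$ times. The pair $(A,B)$ is *attainable* if, for some sequence of neurons and learning rules, the probability of any error, averaged over the selected stimuli, tends to zero as $N\to\infty$. Define

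$$
\phi(v)=\Big(\sqrt{A(v+\sigma^2)}+\sigma\sqrt B\Big)^2,\qquad I(A,B)=\int_0^1\frac{dv}{\phi(v)}. \tag{1}
$$

Our result is the following. *In the model just described, a pair with $A>0$ and $B\ge0$ is attainable if $I(A,B)>1$ and is not attainable if $I(A,B)<1$.*

For comparison, the perceptron of Ref. [1] with threshold shift $\kappa$ has exponents $(1-\kappa)^2$ and $\kappa^2/\sigma^2$. Noise on the nonselected stimuli divides the first by $1+\sigma^2$, so its capacity region is $1/\phi(1)>1$. The perceptron thus realizes the smallest value of the integrand in Eq. (1), whereas the best branched neuron realizes its average. At $B=0$, the boundary $I=1$ gives

$$
\ln r\simeq\frac Nq\cdot\frac12\ln\Big(1+\frac1{\sigma^2}\Big). \tag{2}
$$

The second factor is Shannon's capacity for a Gaussian channel with signal-to-noise ratio $1/\sigma^2$ [10].

We begin with the construction. It suffices to show, for $A,B>0$ with $I>1$, that with probability tending to 1 the single-trial error probabilities obey

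$$
p_{\rm fp}\le e^{-(A-o(1))\nu},\qquad \max_i p^{\,i}_{\rm fn}\le e^{-(B-o(1))\nu}. \tag{3}
$$

Indeed, $I$ is continuous and $\ln q=o(\nu)$, so we can apply (3) to a slightly larger pair and use a union bound.

Choose $v_0<1$ with $\int_0^{v_0}dv/\phi>1$. For a small constant $\delta>0$, set

$$
\pi_j=\frac{\delta\,(v_{j-1}+\sigma^2)}{A\,(1-v_{j-1})},\qquad v_j=v_{j-1}-\pi_j\,\phi(v_{j-1}). \tag{4}
$$

As long as $v_{j-1}\ge0$, the steps are of order $\delta$, and $\sum_j\pi_j$ is a Riemann sum for $\int dv/\phi$. We can therefore fix $\delta$ and $J$ such that $\pi_1+\cdots+\pi_J\ge1$ and $v_J>0$. Divide the selected stimuli into batches of sizes $q_j=\lceil\pi_jq\rceil$, filling spare places with independent dummy stimuli. Use $K=\lfloor N/n\rfloor$ branches of $n=\lceil2\delta^{-1}\ln q\rceil$ inputs each, and attach leftover inputs with zero weight.

Each branch starts from any weight vector of squared length $1-v_0$. When batch $j$ arrives, the branch finds the stimulus $\xi$ in the batch that maximizes $w_k\cdot\xi_k$, which we call the winner. It then makes the update

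$$
w_k\mapsto w_k+\sqrt{v_{j-1}-v_j}\;\frac{\xi_k^\perp}{|\xi_k^\perp|},
$$

where $\xi_k^\perp$ is the component of $\xi_k$ orthogonal to $w_k$. This leaves $|w_k|^2=1-v_j$. After the last batch, $w_k$ is scaled up to unit length. The neuron fires when

$$
\sum_k\psi(z_k)\ge A\nu,\qquad \psi(z)=\Big[\frac{z_+^2}{2(1+\sigma^2)}-\ln q\Big]_+, \tag{5}
$$

where $x_+=\max(x,0)$. Each stimulus is thus stored where interference from earlier memories happens to help it, as in Costa's dirty-paper coding [11]. Growth by orthogonal increments also appears in Subag's algorithm for spherical spin glasses [12].

For a nonselected stimulus, the $z_k$ are independent centered Gaussians of variance $1+\sigma^2$, so $\Pr[\psi(z_k)>x]\le e^{-x}/q$ for $x\ge0$. Hence $\mathbb E\,e^{(1-\epsilon)\psi}\le1+1/(\epsilon q)$ for $0<\epsilon<1$, and

$$
p_{\rm fp}\le\exp[-(1-\epsilon)A\nu+K/(\epsilon q)].
$$

Because $K/q=o(\nu)$, this proves the first half of (3).

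Now consider the winner of batch $j$ on one branch, and write $v=v_{j-1}$. The estimates in this paragraph hold in probability. Before the update, its activation is $\sqrt{1-v}$ times the largest of $q_j$ standard Gaussians, which is $\sqrt{\delta(1-v)n}+o(\sqrt n)$. Selection does not involve $\xi_k^\perp$, which remains standard Gaussian in $n-1$ dimensions. The update therefore adds $\sqrt{\pi_j\phi(v)n}+O(1)$. For the same reason, each later increment has a uniformly random direction within a hyperplane, given the past. Since $|\xi_k|^2=O(n)$, these finitely many increments change the activation by $O(1)$. The final rescaling only increases a positive activation. The winner thus ends with activation at least

$$
\sqrt n\,\Big[\sqrt{\delta(1-v)}+\sqrt{\pi_j\phi(v)}-o(1)\Big].
$$

By symmetry, each member of batch $j$ reaches this level on a given branch with probability at least $(1-o(1))/q_j$. Branches are independent and $K/q\gg\ln q$. By the Chernoff bound, with probability tending to 1, every stimulus in every batch has at least $\ell=(1-o(1))K/q_j$ such branches. Note that $\ell n\simeq2\nu/\pi_j$ and $\ell\ln q\simeq\delta\nu/\pi_j$.

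Let $X$ be the sum of the noisy activations on $\ell$ of these branches, divided by $\sqrt\ell$. It is Gaussian with variance $\sigma^2$. By the Cauchy-Schwarz inequality, the sum in (5) is at least $X_+^2/[2(1+\sigma^2)]-\ell\ln q$. Using Eq. (4), the neuron therefore fires whenever

$$
\frac X{\sqrt{2\nu}}\ge(1+\sigma^2)\sqrt{\frac A{v+\sigma^2}}+o(1).
$$

The mean of the left side is at least $(1-v)\sqrt{A/(v+\sigma^2)}+\sqrt{\phi(v)}-o(1)$, which exceeds this threshold by $\sigma\sqrt B-o(1)$. The Gaussian tail bound now gives the second half of (3).

We turn to the proof that no neuron in our class does better. Its outline follows Bergmans's converse for the Gaussian broadcast channel [13]. We first sort the stored stimuli by the resolution at which they constrain the weights. We then show that, at a given resolution, each stimulus shrinks the set of admissible weights by a definite amount. Finally, we add these losses in order from coarse to fine.

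Suppose that $(A,B)$ is attainable. With probability tending to 1, we then have $p_{\rm fp}\le e^{-A\nu}$ and $p^{\,i}_{\rm fn}\le\frac12e^{-B\nu}$ for all $i$. The value of $p_{\rm fp}$ depends only on $R$, and there are $e^{o(N)}$ readouts. We can therefore fix one $R$ with $p_{\rm fp}\le e^{-A\nu}$, and an event $\mathcal G$ of probability at least $e^{-o(N)}$ on which every $z(\xi^i)$ lies in the closed set

$$
T=\{z:\Pr[z+\sigma\zeta\notin R]\le\tfrac12e^{-B\nu}\}.
$$

Here and below, $\zeta$ is a standard Gaussian vector of the appropriate dimension and $\gamma$ is its law. For a closed set $S$ and $a>0$, define

$$
M_a(S)=\mathbb E\,e^{-\mathrm{dist}(\zeta,S)^2/2a},\qquad \Lambda(a)=\max_{0\le v\le1}\frac{\phi(v)}{v+a}.
$$

The sorting step is the following statement. *For each $0<\epsilon<1$, there are numbers $0<a_1\le\cdots\le a_L$, independent of $N$, such that for large $N$ and any distribution $P$ on $T$ there are closed sets $S_j\subset\mathbb R^K$ with*

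$$
P\Big(\bigcup_jS_j\Big)\ge1-\epsilon,\qquad M_{a_j}(S_j)\le e^{-(1-\epsilon)\Lambda(a_j)\nu}. \tag{6}
$$

It suffices to prove this with a fixed multiple of $\epsilon$ in place of $\epsilon$.

Let $f_0(h)=A\nu+\ln\Pr[h+\sigma\zeta\in R]$, so that $\int e^{f_0}d\gamma\le1$. Let $\Phi$ be the standard normal distribution function, and define $b$ by $\Phi(-b)=\frac12e^{-B\nu}$. For $z\in T$, the Neyman-Pearson lemma gives $\Pr[h+\sigma\zeta\in R]\ge\Phi(b-|h-z|/\sigma)$. Since $b=\sqrt{2B\nu}+o(\sqrt\nu)$, we have, uniformly in $h$ and $z\in T$,

$$
\frac{f_0(h)}\nu\ge A-\Big(\frac t\sigma-\sqrt B\Big)_+^2-o(1)(1+t^2),\qquad t=\frac{|h-z|}{\sqrt{2\nu}}. \tag{7}
$$

If $B=0$, this gives $M_a(T)\le e^{-(A-o(1))\nu}$ for $a=(1-\epsilon/2)\sigma^2$. Because $\Lambda(a)=A/(1-\epsilon/2)$, the single set $T$ satisfies (6).

Assume from here to the end of the sorting step that $B>0$. The Cauchy-Schwarz inequality and completion of a square give, for $a>\sigma^2$,

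$$
\begin{aligned}
\Lambda(a)&\le A+\frac{B\sigma^2}{a-\sigma^2},\\
\frac{t^2}a-\Big(\frac t\sigma-\sqrt B\Big)^2&=\frac{B\sigma^2}{a-\sigma^2}-\Big(\frac1{\sigma^2}-\frac1a\Big)[t-t^*(a)]^2,
\end{aligned}\tag{8}
$$

where $t^*(a)=\sigma\sqrt B\,a/(a-\sigma^2)$. Set $a_-=\sigma^2(1+\sqrt{B/A})$. Since $\Lambda(a)\to0$ as $a\to\infty$, we can choose $a_+>a_-$ with $\Lambda(a_+)\le A-B\sigma^4/(a_+-\sigma^2)^2$.

We may take $P$ to have finite support. To arrange this, discard mass $\epsilon$ and move the rest by at most $e^{-\nu^2}$ onto a finite subset of $T$. Thickening the resulting sets $S_j$ by the same distance changes each $M_{a_j}$ by only $O(e^{-\nu^2})$.

For a function $F$ on the support of $P$, let $f(h)=\max_z[F(z)-|z-h|^2/2a]$. Choose $F$ to maximize $\int F\,dP-\ln\int e^fd\gamma$. A maximum exists because this expression is unchanged by adding a constant to $F$ and tends to $-\infty$ as $\max F-\min F$ grows. Normalize so that $\int e^fd\gamma=1$. Stationarity says that, if $h$ has law $e^f\gamma$, the almost surely unique maximizer $z$ in $f(h)$ has law $P$. This pair satisfies

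$$
F(z)=f(h)+|z-h|^2/2a. \tag{9}
$$

Write $D(h)$ for the relative entropy of the law of $h$ with respect to $\gamma$. Every pair with $z\sim P$ obeys $D(h)\ge\mathbb Ef(h)\ge\mathbb EF(z)-\mathbb E|z-h|^2/2a$. Equality requires both $h\sim e^f\gamma$ and (9). Our pair is therefore the unique minimizer, in law, of

$$
D(h)+\mathbb E|z-h|^2/2a, \tag{10}
$$

which is the functional of Jordan, Kinderlehrer, and Otto [14]. The definition of $f$ also gives

$$
M_a(\{F\ge x\})\le e^{-x}\quad\text{for all }x. \tag{11}
$$

Apply this first with $a=a_-$, and take $\{F\ge\Lambda(a_-)\nu\}$ as one of the sets in (6). If the remainder has mass below $\epsilon$, we are done. Otherwise, replace $P$ by its normalized restriction to the remainder. Conditioning the pair in (9) on the remainder shows that the minimum of (10) for the new $P$ is at most $\Lambda(a_-)\nu+\ln(1/\epsilon)$ for every $a\ge a_-$.

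Next take a geometric sequence $a_-=a_1<\cdots<a_L=a_+$ with a small fixed ratio increment $\theta=a_{j+1}/a_j-1$. Let $F_j$, $f_j$, and $(z,h_j)$ solve the problem at $a_j$ for the new $P$, and put $t_j=|z-h_j|/\sqrt{2\nu}$. The preceding bound gives $\mathbb E\,t_j^2\le C$ for large $N$, with $C$ independent of $\theta$.

We need $t_j$ to vary slowly with $j$. For this we use the convexity of relative entropy along generalized geodesics [15]. It states that any three laws on $\mathbb R^K$ with finite second moments have a coupling $(z,h,h')$ with two properties. First, $(z,h)$ and $(z,h')$ each minimize the mean square distance for their marginals. Second, $D((h+h')/2)\le[D(h)+D(h')]/2$.

Apply this to the laws of $z$, $h_j$, and $h_{j+1}$. By uniqueness, the two pairs are the minimizers of (10), so these couplings can be joined into one law for $(z,h_1,\ldots,h_L)$. Compare each of the two minimizers with the midpoint $(h_j+h_{j+1})/2$, and add the two inequalities. The parallelogram identity then gives

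$$
\mathbb E|h_{j+1}-h_j|^2\le\frac{2\theta}{2+\theta}\big(\mathbb E|z-h_{j+1}|^2-\mathbb E|z-h_j|^2\big).
$$

Summing over $j$, we find $\sum_j\mathbb E(t_{j+1}-t_j)^2\le C\theta$. For small $\theta$, all steps of the sequence $t_j-t^*(a_j)$ are therefore at most $2\theta^{1/3}$ in size, except with probability $C\theta^{1/3}$.

If $\int e^{\tilde f}d\gamma\le1$, then $f_j(h_j)<\tilde f(h_j)-\sqrt\nu$ has probability at most $e^{-\sqrt\nu}$. We use this with $\tilde f=f_0$ and with $\tilde f=0$. Together with (7) and (9), it shows that, with probability tending to 1, every $j$ satisfies

$$
\frac{F_j(z)}\nu\ge\frac{t_j^2}{a_j}+\Big[A-\Big(\frac{t_j}\sigma-\sqrt B\Big)_+^2\Big]_+-o(1). \tag{12}
$$

There are three cases, in each of which we omit the $o(1)$ term.

(i) If $t_1\ge t^*(a_-)$, the right side for $j=1$ is at least $t^*(a_-)^2/a_-=A+B\sigma^2/(a_--\sigma^2)\ge\Lambda(a_-)$.

(ii) If $t_L\le t^*(a_+)$, the right side for $j=L$ is at least $A-B\sigma^4/(a_+-\sigma^2)^2\ge\Lambda(a_+)$.

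(iii) Otherwise $t_j-t^*(a_j)$ changes sign, so it is within $2\theta^{1/3}$ of zero for some $j$. By (8), the right side is then at least $\Lambda(a_j)-4\theta^{2/3}/\sigma^2$.

For small enough $\theta$, the sets $\{F_j\ge(1-\epsilon)\Lambda(a_j)\nu\}$ thus cover all but $\epsilon$ of the remaining mass. Together with the set removed earlier, they satisfy (6) by (11).

The second step requires a measure of size for a compact set $W$ of weight configurations. For $\lambda\in[0,\infty)^K$, let $\lambda W=\{(\lambda_1w_1,\ldots,\lambda_Kw_K):w\in W\}\subset\mathbb R^N$. Let $\mathrm{rad}(\lambda,\rho)$ be the radius of a ball with the same volume as the $\rho$-neighborhood of $\lambda W$. Define

$$
Q_a(W)=\sup_{\lambda,\ \rho>0}\frac{\mathrm{rad}(\lambda,\rho)^2}{|\lambda|^2+\rho^2/a},\qquad v_a(W)=Q_a(W)-a,
$$

with $Q_a(\emptyset)=0$.

*For nonempty $W$, the quantity $v_a(W)$ lies in $[0,1]$ and is nondecreasing in both $W$ and $a$.* The lower bound follows by taking $\lambda=0$, and the upper bound from $\mathrm{rad}\le|\lambda|+\rho$. Monotonicity in $W$ is immediate. For monotonicity in $a$, the Brunn-Minkowski inequality gives $\mathrm{rad}(\lambda,\rho+\rho')\ge\mathrm{rad}(\lambda,\rho)+\rho'$, while $(\rho+\rho')^2/(a+c)\le\rho^2/a+\rho'^2/c$. Optimizing over $\rho'$ yields $Q_{a+c}\ge Q_a+c$.

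The shrinking step is the following statement. *Fix $0<a<a'$. Let $Z(w)$ be the $m\times K$ matrix of activations produced by $m$ independent stimuli, let $S$ be a closed set of such matrices, and let $W'=\{w\in W:Z(w)\in S\}$. Then, uniformly in $m$, $S$, and $W$,*

$$
\mathbb E\,Q_a(W')^{N/2}\le e^{o(N)}\,M_{a'}(S)\,Q_a(W)^{N/2}. \tag{13}
$$

Neither set needs to be convex, and we may assume that both are nonempty.

To prove (13), we express $Q_a$ through the Wills functional [16,17]. With $g$ standard Gaussian in $\mathbb R^N$ and $\omega_N$ the volume of the unit ball, this is

$$
\begin{aligned}
V(W,\lambda)&=\mathbb E\exp\Big[\max_{w\in W}\sum_k\lambda_k\,g_k\cdot w_k-\frac{|\lambda|^2}2\Big]\\
&=\frac{\omega_N}{(2\pi)^{N/2}}\int_0^\infty\mathrm{rad}(\lambda,\rho)^N\rho\,e^{-\rho^2/2}d\rho .
\end{aligned}
$$

Both expressions equal $(2\pi)^{-N/2}\int e^{-\mathrm{dist}(x,\lambda W)^2/2}dx$. Put $U(W,\lambda)=e^{-a|\lambda|^2/2}V(W,\lambda)$. Then, for an absolute constant $c>0$,

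$$
\sup_\lambda U\le(Q_a/a)^{N/2},\qquad \sup_{a|\lambda|^2\le N}U\ge cN^{-1/2}(Q_a/a)^{N/2}. \tag{14}
$$

For the first inequality, insert $\mathrm{rad}^2\le(Q_a/a)(a|\lambda|^2+\rho^2)$ and bound the resulting gamma integral by the complete one. For the second, rescale a nearly optimal pair in the definition of $Q_a$ so that $a|\lambda|^2+\rho^2=N$. Then keep only the integral beyond $\rho$ and apply Stirling's formula.

We claim that there is a constant $\lambda_0=\lambda_0(a,a')$ such that, whenever all $\lambda_k\ge\lambda_0$,

$$
\mathbb E\,U(W',\lambda)\le e^{2K}M_{a'}(S)\sup_{\lambda'}U(W,\lambda'). \tag{15}
$$

The proof is a Gaussian interpolation related to Gordon's [18]. We control its error term at a maximum over auxiliary parameters, in the spirit of Mourrat's treatment of nonconvex spin glasses [19].

Let $d=(a'-a)/4$ and $p>1$, and let $\zeta$ be an independent standard Gaussian $m\times K$ matrix. Subscripts $k$ on matrices denote columns. For $0\le\tau\le1$, $y_k\in[d,2d)$, and $(w,z)$ ranging over a product of finite subsets of $W$ and $S$, set

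$$
\begin{gathered}
\alpha_k=(a+2d)\tau+y_k,\qquad x_k=\frac{z_k-\sqrt{1-\tau}\,Z_k(w)-\sqrt\tau\,\zeta_k}{\alpha_k},\\
H(w,z)=\sum_k\Big[\lambda_k\,g_k\cdot w_k-\frac{\alpha_k|x_k|^2}2\Big],\qquad \Psi=\Big(\sum_{w,z}e^{pH}\Big)^{1/p},\\
G(\tau,\lambda,y)=\ln\mathbb E\Psi-\frac{(1+a)|\lambda|^2}2+\sum_k\ln\Big(2-\frac{y_k}d\Big).
\end{gathered}
$$

We write $\langle\cdot\rangle$ for the average in which the Gaussian variables are reweighted by $\Psi/\mathbb E\Psi$ and, given these, $(w,z)$ and $(w',z')$ are drawn independently with weights proportional to $e^{pH}$.

Corresponding entries of $\sqrt{1-\tau}Z_k+\sqrt\tau\zeta_k$ at $w$ and $w'$ have covariance $(1-\tau)w_k\cdot w_k'+\tau$. Its derivative in $\tau$ is $1-w_k\cdot w'_k$, which is nonnegative and vanishes at $w=w'$. Gaussian integration by parts therefore gives, for $0<\tau<1$,

$$
\partial_\tau G=\frac12\sum_k\Big[(a+2d)\langle|x_k|^2\rangle-(p-1)\langle x_k\cdot x_k'\,(1-w_k\cdot w_k')\rangle\Big].
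$$

Integration by parts in $g_k$ gives, for any $\chi(w,z)$ that does not involve $g$,

$$
\langle\chi\,(g_k\cdot w_k-\lambda_k)\rangle=\lambda_k(p-1)\langle\chi\,(1-w_k\cdot w_k')\rangle. \tag{16}
$$

Use $x_k\cdot x_k'\le(|x_k|^2+|x_k'|^2)/2$, and then (16) with $\chi=|x_k|^2$. Writing $Y_k=g_k\cdot w_k-(1+a)\lambda_k$, we obtain

$$
\partial_\tau G\ge\sum_k\Big[d\,\langle|x_k|^2\rangle-\frac{\langle|x_k|^2Y_k\rangle}{2\lambda_k}\Big]. \tag{17}
$$

Let $G^*(\tau)$ be the maximum of $G$ over all $\lambda_k\ge\lambda_0$ and $y_k\in[d,2d)$. Since $\ln\mathbb E\Psi\le|\lambda|^2/2+|\lambda|\sqrt N+\text{const}$, the function $G$ tends to $-\infty$, uniformly in $\tau$, as $|\lambda|\to\infty$ or $y_k\to2d$. The maximum is therefore attained, and $G^*$ is continuous.

At a maximizer, no change of parameters can increase $G$. By Jensen's inequality, raising $H$ by a function $\Delta$ multiplies $\mathbb E\Psi$ by at least $\langle e^\Delta\rangle$. Raising $\lambda_k$ by 1 thus shows that

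$$
\langle(Y_k)_+^2\rangle\le\langle e^{Y_k}\rangle\le e^{(1+a)/2}.
$$

Raising $y_k$ by $\delta_k=d-y_k/2\le\alpha_k/2$ raises $H$ by at least $\delta_k|x_k|^2/3$ and lowers the last term of $G$ by $\ln2$. Hence $\langle e^{\delta_k|x_k|^2/3}\rangle\le2$, which gives $\langle|x_k|^4\rangle\le18/\delta_k^2$. If $y_k=d$, then $1/\delta_k=2/d$. Otherwise, stationarity in $y_k$ gives $1/\delta_k=\langle|x_k|^2\rangle$. In either case, the Cauchy-Schwarz inequality yields

$$
\langle|x_k|^2Y_k\rangle\le5e^{(1+a)/4}\big(\langle|x_k|^2\rangle+2/d\big).
$$

Choosing $\lambda_0=5e^{(1+a)/4}/(2d)$ makes the right side of (17) at least $-2K$ at every maximizer. The lower right derivative of $G^*$ is then at least $-2K$ on $(0,1)$, so $G^*(0)\le G^*(1)+2K$.

At $\tau=1$, the variables $w$ and $z$ decouple and $\alpha_k\le a'$. Thus $e^{G^*(1)}$ is at most $M_{a'}(S)\sup U(W,\cdot)$ times the number of pairs $(w,z)$ raised to the power $1/p$. At $\tau=0$, take $y_k=d$ and use $\Psi\ge e^{\max H}$. Let $p\to\infty$, and then let the finite subsets increase to dense subsets of $W$ and $S$. For $w\in W'$, the choice $z=Z(w)$ makes every $x_k$ vanish, so monotone convergence proves (15).

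It remains to bring the supremum over $\lambda$ inside the expectation. Equation (16) with $\chi=1$ and $m=0$ shows, after the same limits, that $V$ is nondecreasing in each $\lambda_k$. Replacing every $\lambda_k^2$ by $\lambda_0^2+\lceil\lambda_k^2\rceil$ therefore lowers $U$ by at most a factor $e^{O(K)}$. The vectors with $a|\lambda|^2\le N$ produce at most $\binom{\lfloor N/a\rfloor+2K}{K}=e^{o(N)}$ rounded vectors, because $K=o(N)$. Summing (15) over these and using (14) proves (13).

We can now finish the proof. Apply (6) with $P$ the law of $z(\xi^i)$, conditional on $\mathcal G$, for a uniformly random index $i$. By Markov's inequality, with conditional probability at least $\frac12$, at most $2\epsilon q$ of the selected stimuli fall outside $\bigcup S_j$. There are only $(L+1)^q=e^{o(N)}$ ways to assign stimuli to these sets or to none. Hence there are fixed disjoint index sets $C_1,\ldots,C_L$, of total size at least $(1-2\epsilon)q$, such that with probability at least $e^{-o(N)}$ some $w$ has $z(\xi^i)\in S_j$ for all $j$ and all $i\in C_j$.

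Let $W_{L+1}$ be the set of all weight configurations, and let

$$
W_j=\{w\in W_{j+1}:z(\xi^i)\in S_j\text{ for all }i\in C_j\}.
$$

The stimuli in $C_j$ are independent of $W_{j+1}$, and $M_a$ is multiplicative over products of sets. Apply (13) with $a'=a_j$ and $a=b_j=(1-\epsilon)a_j$. For fixed $\epsilon'>0$, Markov's inequality shows that

$$
Q_{b_j}(W_j)\le Q_{b_j}(W_{j+1})\exp\big[\epsilon'-(1-\epsilon)\Lambda(a_j)|C_j|/q\big]
$$

for all $j$, except with probability $e^{-\epsilon'N/2+o(N)}$. For large $N$, there is therefore an outcome in which all of these inequalities hold and $W_1$ is nonempty.

For this outcome, consider the intervals $\mathcal I_j=[v_{b_j}(W_j),\,v_{b_j}(W_{j+1})]$. They lie in $[0,1]$, and they do not overlap because $v_{b_j}(W_{j+1})\le v_{b_{j+1}}(W_{j+1})$. By the definition of $\Lambda$,

$$
(1-\epsilon)\Lambda(a_j)\frac{|C_j|}q-\epsilon'\le\int_{\mathcal I_j}\frac{dv}{v+b_j}\le\frac{\Lambda(a_j)}{1-\epsilon}\int_{\mathcal I_j}\frac{dv}{\phi(v)}.
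$$

Dividing by $\Lambda(a_j)$, summing over $j$, and letting $\epsilon'\to0$ gives $I(A,B)\ge(1-\epsilon)^2(1-2\epsilon)$. Since $\epsilon$ is arbitrary, every attainable pair has $I\ge1$. This completes the proof.

Because $I$ is homogeneous of degree $-1$, the result can also be read as a storage capacity: the number of stimuli that can be stored at given $r$ and $s$ is $q\simeq\frac N2I(\ln r,\ln s)$. For $B=0$, this exceeds the perceptron value by the factor $(1+\sigma^2)\ln(1+\sigma^{-2})$. The factor is 1.39 at $\sigma=1$ and 4.66 at $\sigma=0.1$. For $r=s$, the corresponding factors are 1.19 and 3.17. The advantage grows logarithmically as the noise decreases and disappears when noise dominates the signal. At fixed noise, no branch nonlinearity in our class improves the scaling $N/q$ of the exponents.

These figures are asymptotic. The construction relies on $\ln q$ being large, and we have not estimated its performance at biological sizes. We also have not decided whether points on the curve $I=1$ are attainable. The lower bound leaves open neurons with a number of branches proportional to $N$, inputs that contact several branches, and learning that moves synapses between branches, which is a further source of memory [20].

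Finally, the lower bound allows readouts of any depth and learning rules with unlimited computation, yet neither is needed to reach it. One layer of thresholded quadratic branches suffices, with each branch using a number of synapses of order $\ln q$ and learning in one pass from its own inputs.

[1] V. Itskov and L. F. Abbott, Phys. Rev. Lett. **101**, 018101 (2008).

[2] P. Poirazi, T. Brannon, and B. W. Mel, Neuron **37**, 989 (2003).

[3] G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).

[4] E. Barkai, D. Hansel, and H. Sompolinsky, Phys. Rev. A **45**, 4146 (1992).

[5] C. Baldassi, E. M. Malatesta, and R. Zecchina, Phys. Rev. Lett. **123**, 170602 (2019).

[6] J. A. Zavatone-Veth and C. Pehlevan, arXiv:2007.11136.

[7] C. Lauditi *et al.*, arXiv:2407.07572.

[8] X. E. Wu and B. W. Mel, Neuron **62**, 31 (2009).

[9] A. Montanari and K. Zhou, arXiv:2206.06526.

[10] C. E. Shannon, Proc. IRE **37**, 10 (1949).

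[11] M. H. M. Costa, IEEE Trans. Inf. Theory **29**, 439 (1983).

[12] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).

[13] P. P. Bergmans, IEEE Trans. Inf. Theory **20**, 279 (1974).

[14] R. Jordan, D. Kinderlehrer, and F. Otto, SIAM J. Math. Anal. **29**, 1 (1998).

[15] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser, Basel, 2008), Secs. 9.2 and 9.4.

[16] R. A. Vitale, Ann. Probab. **24**, 2172 (1996).

[17] J. Mourtada, arXiv:2303.07279.

[18] Y. Gordon, Isr. J. Math. **50**, 265 (1985).

[19] J.-C. Mourrat, Probab. Math. Phys. **2**, 281 (2021).

[20] P. Poirazi and B. W. Mel, Neuron **29**, 779 (2001).
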